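# The joint spectral subradius of nonnegative matrices: conic programming without an embedded pair

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a converse Lyapunov theorem for the joint spectral subradius $\check\rho$ of an arbitrary finite set of nonnegative $n\times n$ matrices. For every $d$ there is a function $f$, the minimum of finitely many nonzero forms of degree $d$ with nonnegative coefficients, such that $f(Ax)\ge (nc)^{-n}\check\rho^{\,d}f(x)$ for all $x\geq 0$ and all matrices $A$ of the set. Here $c$ is the ratio of the largest to the smallest positive entry. Neither irreducibility nor an embedded pair of invariant cones is required. The function can be certified by linear inequalities between coefficients, so linear programming yields lower bounds arbitrarily close to $\check\rho$. Their error $O(1/d)$ has the optimal order in the worst case. Convergence extends to all polyhedral invariant cones. For the positive semidefinite cone, in contrast, there may be no semialgebraic Lyapunov function with a positive rate although $\check\rho>0$.

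## 1 Introduction

Let $\mathcal M$ be a finite set of real $n\times n$ matrices, and let $\mathcal M_k$ be the set of their products of length $k$. The *joint spectral subradius*, or lower spectral radius,

$$\check\rho(\mathcal M)=\lim_{k\to\infty}\ \min\{\|B\|^{1/k}:B\in\mathcal M_k\}$$

measures the slowest growth that these products can have. For nonnegative matrices it governs the stabilizability of positive switched systems [8] and the lower growth exponents of several counting functions [10, 15].

Every product gives an upper bound on $\check\rho$, and the infimum of these bounds is $\check\rho$. A lower bound has to control all products at once, so it calls for a certificate such as a Lyapunov function. For general matrices no system of finite, algorithmically checkable certificates can be complete, since $\check\rho$ cannot be approximated by any algorithm [18].

Protasov, Jungers and Blondel [15] treated matrices with an invariant cone. Their certificate is a nonzero vector $v$ of the cone with $Bv\ge\lambda^kv$ for all $B\in\mathcal M_k$, and it is found by conic programming. They proved that the resulting bounds converge if there is an *embedded pair*, that is, a second invariant cone lying, apart from the origin, in the interior of the first. This assumption often fails for sparse matrices, and no such pair is available in their application to overlap-free words. They asked whether a weaker condition would do.

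Later work enlarged the class of certificates. Guglielmi and Protasov [10] showed that an extremal concave Lyapunov function, or *antinorm*, always exists on an invariant cone, but their theorem gives no finite description of it. The algorithms of [9, 10] use polytope antinorms, and their guarantees need further hypotheses. Polytope bounds can stay strictly below the true value; see [12] for a recent analysis in continuous time. The lower Barabanov functions of [5] assume domination, a form of strict cone invariance.

The *number* $\check\rho$ can be approximated by different means. Daviaud, Guillon and Merlet [7], building on [6], approximate its max-plus analogue. Applying their algorithm to the rounded logarithms of the entries of the matrices in $\mathcal M_k$ approximates $\check\rho$ for nonnegative matrices, because the ordinary and max-times subradii of $\mathcal M_k$ differ by a factor of at most $n$. This route supplies no Lyapunov function. As far as we know, no finitely described class of Lyapunov functions has been shown to suffice for all finite sets of nonnegative matrices.

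We show that for nonnegative matrices the embedded pair can be dropped altogether after two changes to the program of [15]. The vector is replaced by a form of degree $d$, and finitely many forms are allowed in place of one. The best bound $\check\sigma_d$ obtained in this way satisfies

$$\check\sigma_d\ \le\ \check\rho\ \le\ (nc)^{(n-1)/d}\,\check\sigma_d ,$$

where $c$ is the ratio of the largest to the smallest positive entry. Neither change is sufficient alone.

Both devices are familiar for the joint spectral radius: see [4, 13, 14] for polynomial liftings and [1] for systems of Lyapunov inequalities. Their convergence there rests on approximating a norm. For the subradius, a good Lyapunov function may be forced to vanish on the boundary of the cone, and uniform approximation then destroys the required inequality. We argue differently. We first show that entrywise powers of a long product almost dominate other products. By duality this gives a flow that is nearly optimal in *every* time window, and rounding it to an integer flow produces the forms.

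**Outline.** Section 2 defines the certificates. Section 3 proves the convergence theorem and shows that its rate is sharp. Section 4 gives an algorithm, bounds the number of forms, and treats polyhedral cones, rational functions and antinorms. Section 5 contains examples that mark the limits of the method. Two secondary proofs are placed in appendices.

## 2 Notation and auxiliary results

Unless stated otherwise, $\mathcal M$ is a finite set of nonnegative $n\times n$ matrices, not all zero, and $\mathcal M_0=\{I\}$. Inequalities between vectors or matrices are entrywise, and $e$ is the vector of ones. Let $a_-$ and $a_+$ be the smallest and the largest positive entries occurring in $\mathcal M$, and put

$$c=a_+/a_-,\qquad b=nc .$$

We use the standard inequality $\rho(B)\ge\check\rho^{\,k}$ for $B\in\mathcal M_k$.

Let $\Gamma_d$ be the set of vectors $\gamma\in\mathbb Z_+^n$ with sum $d$, and let $x^\gamma=\prod_i x_i^{\gamma_i}$. We denote by $H_d^+$ the cone of forms $\sum_{\gamma\in\Gamma_d}p_\gamma x^\gamma$ with all $p_\gamma\ge0$. We write $p\succeq p'$ if $p-p'\in H_d^+$, and $(p\circ A)(x)=p(Ax)$.

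**Definition 1.** *Let $P\subset H_d^+\setminus\{0\}$ be finite and nonempty, and let $\lambda\geq 0$. The function $f=\min_{p\in P}p$ is a* Lyapunov function of degree $d$ and rate $\lambda$ *if*

$$f(Ax)\ge\lambda^df(x)\qquad\text{for all }x\in\mathbb R^n_+,\ A\in\mathcal M. \tag{1}$$

*The set $P$ is a* conic certificate *of degree $d$ and rate $\lambda$ if for every $p\in P$ and $A\in\mathcal M$ there is $p'\in P$ with*

$$p\circ A\succeq\lambda^dp'. \tag{2}$$

*The* joint conic subradius of degree $d$, *denoted $\check\sigma_d(\mathcal M)$, is the supremum of the rates of conic certificates of degree $d$.*

Clearly (2) implies (1). Lyapunov functions of degree one are polytope antinorms. A conic certificate consisting of one linear form is the certificate of [15] for the transposed matrices.

**Lemma 1.** *a) The rate of a Lyapunov function is at most $\check\rho$.*

*b) Let $\lambda>0$. If $P$ defines a Lyapunov function (respectively, is a conic certificate) of degree $d$ and rate $\lambda^k$ for $\mathcal M_k$, then*

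$$P'=\{\lambda^{-jd}\,p\circ C\ :\ p\in P,\ 0\le j<k,\ C\in\mathcal M_j\}$$

*has the same property for $\mathcal M$, with rate $\lambda$.*

*Proof.* Let $f=\min_P p$. We have $f(e)>0$ and $f(x)\le \mathrm{const}\cdot\|x\|^d$. Thus (a) follows by iterating (1) from $x=e$.

In (b), no form $p\circ C$ vanishes, because $p(CC'e)\ge\lambda^{kd}f(e)>0$ for $C'\in\mathcal M_{k-j}$. Compose $\lambda^{-jd}p\circ C$ with $A\in\mathcal M$. If $j+1<k$, the result is $\lambda^d$ times an element of $P'$. If $j+1=k$, it is at least $\lambda^df$ pointwise (respectively, $\succeq\lambda^dp'$ for some $p'\in P$). Since $P\subset P'$, the claim follows. $\square$

**Lemma 2.** *If $\check\rho=1$, then the positive entries of all products of length $L$ lie in an interval that contains $1$ and whose endpoints have ratio $b^L$.*

*Proof.* They lie in $[a_-^L,(na_+)^L]$. No product is zero, so $a_-\le\check\rho\le na_+$. $\square$

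Besides the minimax theorem for matrix games, we need two classical facts on flows (see [16]).

**Proposition 1.** *a) Consider the polytope of nonnegative $n\times n$ matrices with given row sums, given column sums, and zeros in a given set of positions. Each of its vertices has at most $2n-1$ nonzero entries.*

*b) If a flow in a finite network has an integer value, then there is an integer flow of the same value obtained by rounding it up or down on each arc.*

## 3 Main results

**Theorem 1.** *For every finite set $\mathcal M$ of nonnegative $n\times n$ matrices, not all zero, and every $d\ge1$,*

$$\check\sigma_d(\mathcal M)\ \le\ \check\rho(\mathcal M)\ \le\ (nc)^{(n-1)/d}\,\check\sigma_d(\mathcal M).$$

*Moreover, there is a conic certificate of degree $d$ and rate $(nc)^{-n/d}\check\rho(\mathcal M)$.*

The first inequality follows from Lemma 1(a), and the rest is trivial if $\check\rho=0$. Multiplying all matrices by a positive number does not change $c$. We therefore assume in Subsections 3.1–3.3 that $\check\rho=1$. We put

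$$\kappa=12\,n^2\,4^{n^2},\qquad \delta_k=\kappa\,k^{-1/(2n^2)} .$$

### 3.1 Entrywise powers of products

A *word* $w$ is a finite sequence of matrices from $\mathcal M$. We write $|w|$ for its length and $[w]$ for its product, taken from left to right. The matrix obtained from $X$ by raising every entry to the power $t$ is denoted by $X^{(t)}$.

**Definition 2.** *A word $w$ has* defect at most $E$ *if for every integer $t\ge1$ there is a product $B$ of matrices from $\mathcal M$, of any length $\geq 0$, such that $B\le(b^E[w])^{(t)}$.*

We shall prove that the defect is sublinear in the length. The method is to repeat factors whose zero pattern has stabilized, an idea that comes from Simon's factorization forests [17] and their use in [6]. The quadratic depth of our recursion is akin to Jecker's bound for Boolean matrices [11]. None of these results is needed below.

For a nonnegative matrix $X$ let

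$$R(X)=\{(i,j):\ \text{the support of row $i$ of $X$ contains the support of row $j$}\}.$$

This relation is reflexive and transitive, so $n\le|R(X)|\le n^2$. Also, $R(X)\subset R(XY)$ for every nonnegative $Y$.

**Lemma 3.** *a) Every word $w$ has defect at most $|w|$.*

*b) If $w,w'$ have defects at most $E,E'$, then $ww'$ has defect at most $E+E'$.*

*c) Let $z=uz'v$, and put $Z=[z]$, $U=[u]$, $V=[v]$. Suppose that*

$$Z(i,j)>0\quad\Longrightarrow\quad (i,j)\in R(U)\ \text{ and }\ (j,i)\in R(V^T). \tag{3}$$

*Then $z$ has defect at most $|u|+|v|+1$.*

*Proof.* a) A positive entry $y$ of $[w]$ satisfies $b^{|w|}y\ge1$ by Lemma 2. Hence $y\le(b^{|w|}y)^t$, and we can take $B=[w]$.

b) For nonnegative matrices, $X^{(t)}Y^{(t)}\le(XY)^{(t)}$.

c) We take $B=Z^t$. Consider a nonzero term $Z(i_0,i_1)\cdots Z(i_{t-1},i_t)$ of the entry $Z^t(i,j)$, where $i_0=i$ and $i_t=j$. By (3) and transitivity, the support of every row $i_a$ of $U$ is contained in that of row $i$. Likewise, the support of every column $i_a$ of $V$ is contained in that of column $j$. Lemma 2 gives, for all $a$ and $r$,

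$$U(i_a,r)\le b^{|u|}U(i,r),\qquad V(r,i_a)\le b^{|v|}V(r,j).$$

Since $Z=U[z']V$, it follows that $Z(i_{a-1},i_a)\le b^{|u|+|v|}Z(i,j)$ for $a=1,\dots,t$. There are at most $n^{t-1}\le b^t$ terms, so $Z^t(i,j)\le\big(b^{|u|+|v|+1}Z(i,j)\big)^t$. $\square$

The bound in (c) does not depend on the middle part $z'$. It remains to cover most of an arbitrary word by such middle parts.

**Lemma 4.** *Every word of length $k\geq 1$ has defect at most $\delta_kk$.*

*Proof.* A *position* of a word $w$ is an integer $s$ with $0\le s<|w|$. Let $X_s$ be the product of the first $s$ letters, let $Y_s$ be the product of the remaining ones, and put

$$\varphi_w(s)=|R(X_s^T)|+|R(Y_s)|\ \in\ [2n,\,2n^2].$$

The *type* of $s$ is the pair of zero patterns of $X_s$ and $Y_s$. There are at most $J=4^{n^2}$ types. Fix an integer $q\ge1$.

*Claim. If $|w|=q^h$ and $\varphi_w(s)<2n+h$ for all positions $s$, then $w$ has defect at most $3Jhq^{h-1}$.*

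We use induction on $h$. For $h=0$ no word satisfies the hypothesis. Let $h\ge1$, and cut $w$ into $q$ blocks of length $\ell=q^{h-1}$. A position $s$ is assigned to the block containing letter number $s+1$. It splits that block as $v_su_s$, and

$$R([v_s]^T)\subset R(X_s^T),\qquad R([u_s])\subset R(Y_s).$$

Call $s$ *stable* if both inclusions are equalities. If a block $w'$ has no stable position, then $\varphi_{w'}<2n+h-1$ at all its positions, and the induction hypothesis applies to it.

Suppose that $s<s'$ are stable positions of the same type in different blocks. The factor between them has the form $z=u_sz'v_{s'}$. Its product $Z$ satisfies $Y_s=ZY_{s'}$ and $X_{s'}=X_sZ$. Let $Z(i,j)>0$. Then the support of row $i$ of $Y_s$ contains that of row $j$ of $Y_{s'}$. These two matrices have the same zero pattern, so

$$(i,j)\in R(Y_s)=R([u_s]).$$

In the same way, the support of column $j$ of $X_{s'}$ contains that of column $i$ of $X_s$, so

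$$(j,i)\in R(X_{s'}^T)=R([v_{s'}]^T).$$

By Lemma 3(c), the factor $z$ has defect at most $|u_s|+|v_{s'}|+1$.

We now choose positions $s_1\le s_1'<s_2\le s_2'<\cdots$. Let $s_1$ be the first stable position, let $s_a'$ be the last stable position of the same type as $s_a$, and let $s_{a+1}$ be the first stable position after $s_a'$. We stop when no stable position is left. The $s_a$ have distinct types, so there are at most $J$ pairs. Every stable position lies in one of the intervals $[s_a,s_a']$.

Mark the at most $2J$ blocks that contain a chosen position. Then $w$ is a concatenation of words of three kinds:

1. factors between $s_a$ and $s_a'$, when these positions lie in different blocks;
2. single letters of marked blocks;
3. whole blocks without a stable position.

The words $u_{s_a}$ and $v_{s_a'}$ belonging to factors of the first kind, together with the letters of the second kind, are disjoint parts of marked blocks. The first two kinds therefore contribute at most $2J\ell+J\le3J\ell$ to the defect. By induction, the third kind contributes at most $3J(h-1)q^{h-1}$ in total. Lemma 3(b) proves the claim.

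For $h=2n^2-1$ the condition on $\varphi_w$ holds automatically. Take this $h$ and $q=\lfloor k^{1/(2n^2)}\rfloor$. A word of length $k$ consists of words of length $q^h$ and a remainder shorter than $q^h\le k/q$. Its defect is at most

$$(3Jh+1)\,k/q\ \le\ 6Jn^2k/q\ \le\ \delta_kk. \qquad\square$$

### 3.2 From products to integer flows

The equality $\check\rho=1$ says that every product contains a path of large total weight. Such a path may have very small weight over long stretches of time, which a certificate with finite memory cannot track. The next lemma replaces it by $d$ paths whose joint weight is large in every window.

**Lemma 5.** *Let $k,d,T\ge1$ and $B_1,\dots,B_T\in\mathcal M_k$. There are $\gamma^0,\dots,\gamma^T\in\Gamma_d$ such that, for every $a=1,\dots,T$, the coefficient of $x^{\gamma^a}$ in $(B_ax)^{\gamma^{a-1}}$ is at least $b^{-k(d\delta_k+n-1)}$.*

*Proof.* Let $\Pi$ be the set of paths $\pi=(\pi_0,\dots,\pi_T)$ with $B_a(\pi_{a-1},\pi_a)>0$ for all $a$. It is nonempty because $B_1\cdots B_T\ne0$. Put

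$$g_a(\pi)=\ln\big(b^{\delta_kk}B_a(\pi_{a-1},\pi_a)\big).$$

Let $t_1,\dots,t_T$ be positive integers. By Lemma 4, the matrix

$$(b^{\delta_kk}B_1)^{(t_1)}\cdots(b^{\delta_kk}B_T)^{(t_T)}$$

dominates a product of matrices from $\mathcal M$. That product has spectral radius at least $1$, so the sum of its entries is at least $1$. Hence

$$\sum_{\pi\in\Pi}\exp\Big(\sum_at_ag_a(\pi)\Big)\ge1 .$$

Multiplying all $t_a$ by an integer that tends to infinity, we obtain

$$\max_{\pi\in\Pi}\ \sum_at_ag_a(\pi)\ge0 .$$

By homogeneity and continuity this holds for all $t\in\mathbb R^T_+$. The minimax theorem then provides a probability distribution on $\Pi$ under which *each* $g_a$ has a nonnegative mean.

Let $\mu_a$ be the distribution of $\pi_a$. Consider the nonnegative matrices $F$ that have row sums $\mu_{a-1}$ and column sums $\mu_a$, and that vanish wherever $B_a$ does. The joint distribution of $(\pi_{a-1},\pi_a)$ is one of them. Choose a vertex $F_a$ of this polytope maximizing $\sum F(i,j)\ln B_a(i,j)$, where sums run over the support of $B_a$. Then $F_a$ has at most $2n-1$ nonzero entries, and

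$$\sum F_a(i,j)\ln B_a(i,j)\ge-\delta_kk\ln b. \tag{4}$$

The matrices $dF_1,\dots,dF_T$ define a flow of value $d$ in a network with $T+1$ layers of $n$ nodes, a source joined to the first layer, and a sink joined to the last. Proposition 1(b) rounds it to an integer flow $G_1,\dots,G_T$. Let $\gamma^a\in\Gamma_d$ list the amounts that pass through the nodes of layer $a$. Thus $G_a$ has row sums $\gamma^{a-1}$ and column sums $\gamma^a$, and it vanishes wherever $F_a$ does.

The matrix $G_a-dF_a$ has at most $2n-1$ nonzero entries. They have modulus less than $1$ and sum to zero. One of the two signs occurs at most $n-1$ times, so the positive entries and the negative entries have the same total modulus, which is at most $n-1$. By Lemma 2, the numbers $\ln B_a(i,j)$ lie in an interval of length $k\ln b$. Together with (4), this gives

$$\sum G_a(i,j)\ln B_a(i,j)\ge-(d\delta_k+n-1)\,k\ln b .$$

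Finally, the expansion of $\prod_i\big(\sum_jB_a(i,j)x_j\big)^{\gamma^{a-1}_i}$ has nonnegative terms, and one of them is $x^{\gamma^a}\prod B_a(i,j)^{G_a(i,j)}$. $\square$

### 3.3 Construction of the certificate

Fix $k$, $d$ and $\lambda>0$. For $S\subset\Gamma_d$ and $B\in\mathcal M_k$ put

$$p_S(x)=\sum_{\gamma\in S}x^\gamma,\qquad S\cdot B=\{\gamma\in\Gamma_d:\ \text{the coefficient of $x^\gamma$ in $p_S\circ B$ is at least }\lambda^{kd}\}.$$

Let $\mathcal S=\mathcal S(k,d,\lambda)$ be the smallest collection of subsets of $\Gamma_d$ that contains $\Gamma_d$ and is closed under all maps $S\mapsto S\cdot B$. It is finite, and by definition

$$p_S\circ B\succeq\lambda^{kd}\,p_{S\cdot B}. \tag{5}$$

Consequently, if $\emptyset\notin\mathcal S$, then $\{p_S:S\in\mathcal S\}$ is a conic certificate of rate $\lambda^k$ for $\mathcal M_k$. This is a subset construction in the sense of automata theory; see [2] for a related use in stability analysis.

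**Lemma 6.** *If $0<\lambda\le b^{-\delta_k-(n-1)/d}$, then $\emptyset\notin\mathcal S(k,d,\lambda)$.*

*Proof.* Every member of $\mathcal S$ is the last term of a sequence $S_0=\Gamma_d$, $S_a=S_{a-1}\cdot B_a$, $1\le a\le T$. Take $\gamma^0,\dots,\gamma^T$ from Lemma 5. We have $\gamma^0\in S_0$, and $\gamma^{a-1}\in S_{a-1}$ implies $\gamma^a\in S_a$. Thus $S_T\neq\emptyset$. $\square$

*Proof of Theorem 1.* By Lemma 6 and Lemma 1(b), for every $k$ the set $\mathcal M$ has a conic certificate of degree $d$ and rate $b^{-\delta_k-(n-1)/d}$. Letting $k\to\infty$ gives $\check\sigma_d\ge b^{-(n-1)/d}$. Any $k$ with $\delta_k\le1/d$ gives the last assertion. $\square$

### 3.4 Sharpness of the estimate

Theorem 1 bounds the logarithmic error by $(n-1)\ln(nc)/d$. For $c\ge n$ and $d\geq n$ this is the true worst-case error, up to a factor of at most $16$.

**Theorem 2.** *Let $d\ge n\ge2$ and $c>1$. There is a finite set of diagonal $n\times n$ matrices with diagonal entries in $[c^{-1/2},c^{1/2}]$ and with $\check\rho=1$, for which every Lyapunov function of degree at most $d$ has rate at most $c^{-(n-1)/(8d)}$. This remains true if the forms are only required to be nonzero and nonnegative on $\mathbb R^n_+$.*

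The proof is given in Appendix A. By the last assertion, replacing nonnegative coefficients with sum-of-squares conditions does not improve the order of convergence.

## 4 Computing the joint spectral subradius

### 4.1 Nonnegative matrices

Fix an integer $r$ and a map $\theta:\{1,\dots,r\}\times\mathcal M_k\to\{1,\dots,r\}$. Consider the program

$$\begin{array}{ll}
\max & \lambda\\
\text{s.t.} & p_i\in H_d^+,\quad p_i(e)\ge1,\qquad i=1,\dots,r,\\
& p_i\circ B\succeq\lambda^{kd}\,p_{\theta(i,B)},\qquad i=1,\dots,r,\quad B\in\mathcal M_k .
\end{array} \tag{6}$$

For fixed $\lambda$ its constraints are linear, and every feasible $\lambda\geq 0$ is a lower bound on $\check\rho$. For $r=d=1$ it is the linear program of [15], applied to the transposes.

There is no need to search for $\theta$. Given a trial value $\lambda$, one generates $\mathcal S(k,d,\lambda)$ and stops when the empty set appears or no new set does. In the second case, (5) supplies both $\theta$ and a feasible point of (6). The procedure does not use the value of $\check\rho$. Decreasing $\lambda$ enlarges all the sets generated, so bisection applies.

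Let $s_{k,d}$ be the supremum of those $\lambda>0$ for which the empty set does not appear, and let $s_{k,d}=0$ if there are none. Lemmas 1 and 6, after rescaling, give the following bound.

**Corollary 1.** *For every finite set of nonnegative $n\times n$ matrices, not all zero, and all $k,d\ge1$,*

$$s_{k,d}\ \le\ \check\rho\ \le\ (nc)^{\frac{n-1}{d}+\kappa k^{-1/(2n^2)}}\,s_{k,d}.$$

A priori, the collection $\mathcal S$ may be exponentially large in the number of monomials. If one asks only for the pointwise inequality (1), then in fixed dimension polynomially many forms suffice.

**Theorem 3.** *Every finite set of nonnegative $n\times n$ matrices, not all zero, has for every $d\ge1$ a Lyapunov function of degree $d$ and rate $(nc)^{-n/d}\check\rho$ that is the minimum of at most $(3\kappa d)^{7n^4}$ forms.*

The proof is given in Appendix B. The bound depends neither on the number of matrices nor on their entries. Thus, for fixed $n$, the rate $e^{-\varepsilon}\check\rho$ is attained by a function whose degree and number of terms are polynomial in $\lceil\ln(nc)/\varepsilon\rceil$. We do not claim that this smaller set of forms satisfies (2).

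### 4.2 Polyhedral cones, rational functions and antinorms

**Corollary 2.** *Let a finite set $\mathcal M$ of real matrices leave invariant a pointed polyhedral cone $K$ with nonempty interior, and let $0<\lambda<\check\rho(\mathcal M)$. Each of the following classes contains a continuous function $f:K\to\mathbb R_+$, positive on $\operatorname{int}K$ and homogeneous of some degree $d\geq 1$, such that $f(Ax)\ge\lambda^df(x)$ for all $x\in K$ and $A\in\mathcal M$:*

*a) minima of finitely many forms;*

*b) functions that are rational on $\operatorname{int}K$;*

*c) concave functions, with $d=1$, whose hypograph is second-order cone representable.*

*Proof.* Suppose first that $K=\mathbb R^n_+$. Theorem 1 gives a Lyapunov function $f=\min_Pp$ of some degree $d$ and some rate $\lambda_1>\lambda$. This proves (a).

For (b), put $f_t=(\sum_{p\in P}p^{-t})^{-1}$, extended by zero where $f$ vanishes. Then $f^t/|P|\le f_t\le f^t$. So $f_t$ has rate $\lambda_1|P|^{-1/(td)}$, which exceeds $\lambda$ for large integers $t$.

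For (c), put

$$g(x)=\min_{p\in P}\ \sum_{\gamma}(p_\gamma x^\gamma)^{1/d}.$$

Since $f^{1/d}\le g\le|\Gamma_d|f^{1/d}$, for large $k$ we have $g(Bx)\ge\lambda^kg(x)$ for all $B\in\mathcal M_k$. As in Lemma 1(b), the function $\min_{0\le j<k}\min_{C\in\mathcal M_j}\lambda^{-j}g(Cx)$ has rate $\lambda$. It is at least $f^{1/d}$, and hence positive in the interior. It is built from geometric means with rational weights by linear substitutions, nonnegative combinations and finite minima. Therefore it is concave and second-order cone representable [3].

In general, write $K=\{x:Hx\ge0\}$, where $H$ is injective and has no zero row. By Farkas' lemma, for each $A\in\mathcal M$ there is a nonnegative matrix $A'$ with $HA=A'H$. Fix $v\in\operatorname{int}K$, so that $Hv$ is strictly positive. For corresponding products $B$ and $B'$, the quantities $\|B\|$, $\|Bv\|$, $\|HBv\|=\|B'Hv\|$ and $\|B'\|$ agree up to factors independent of the product. The two sets thus have the same subradius. If $f$ is one of the above functions for the matrices $A'$, then $x\mapsto f(Hx)$ has the required properties. $\square$

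In particular, a positive switched system with finitely many modes has $\check\rho>1$ if and only if one of these classes contains a function, positive in the interior, that increases by a fixed factor greater than one under every mode.

## 5 Examples

The first two examples show that both a higher degree and several forms are needed. Passing to $\mathcal M_k$ or to the transposes does not help in either of them.

**Example 1 (degree one is not enough).** For $s>1$ let

$$\mathcal M=\left\{\begin{pmatrix}s&0\\0&s^{-1}\end{pmatrix},\ \begin{pmatrix}s^{-1}&0\\0&s\end{pmatrix},\ \begin{pmatrix}1&1\\1&1\end{pmatrix}\right\}.$$

These matrices are symmetric and have no common invariant line. The single form $x_1x_2$ is a conic certificate of rate $1$. The product of the first two matrices is $I$, so $\check\rho=\check\sigma_2=1$. By Lemma 7 in Appendix A, applied to the first two matrices, every polytope antinorm has rate at most $1/s$.

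**Example 2 (one form is not enough).** Index the coordinates of $\mathbb R^4$ by pairs $(i,j)\in\{1,2\}^2$. Let $\ell_i(x)=x_{i1}+x_{i2}$, and let $y_j$ be the indicator vector of $\{(1,j),(2,j)\}$. Let $\mathcal M$ consist of the four maps $A_{ij}x=\ell_i(x)y_j$.

Since $\ell_i(y_j)=1$, we have $\mathcal M_k=\mathcal M$ for all $k\geq 1$, and $\check\rho=1$. The set $\{\ell_1,\ell_2\}$ is a conic certificate of rate $1$.

Suppose that a form $p$ of degree $d\geq 1$ is nonnegative on the orthant and satisfies (1) with $\lambda>0$. Then $0\le p\le\mathrm{const}\cdot\ell_i^{\,d}$ on the orthant for $i=1,2$. A polynomial bounded on a quadrant is constant. So the bound with $i=1$ shows that $p$ does not depend on $x_{21},x_{22}$, and the bound with $i=2$ shows that it does not depend on $x_{11},x_{12}$. Hence $p=0$. The transposed set is obtained by exchanging the two indices, so it behaves in the same way.

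**Example 3 (the semidefinite cone).** Let

$$Q=\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad E=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

We have $Q^2\equiv Q\pmod5$, so $Q^j(1,1)\equiv3\pmod5$ for all $j\ge1$. It follows that the rotation $Q/5$ has infinite order. Since $EQ^jE=Q^j(1,1)E$, it also follows that every product of $Q$ and $E$ is a nonzero integer matrix. The maps $X\mapsto Q^TXQ$ and $X\mapsto EXE$ therefore have subradius at least $1$. They preserve the cone $\mathcal K_2$ of positive semidefinite $2\times2$ matrices.

Let $f:\mathcal K_2\to\mathbb R_+$ be semialgebraic and homogeneous of positive degree, and suppose that it satisfies (1) on $\mathcal K_2$ for these two maps with some $\lambda>0$. Let $\Omega$ be the set of unit vectors $x$ with $f(xx^T)=0$. It contains $(0,1)^T$, which $E$ annihilates, and it is mapped into itself by $Q/5$. Being infinite and semialgebraic, it contains an arc, and the rotations of that arc cover the circle. Thus $f$ vanishes on all matrices of rank at most one. In particular $f(EXE)=0$ for every $X$, so $f=0$.

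Corollary 2 therefore fails for $\mathcal K_2$, which is isomorphic to the three-dimensional Lorentz cone, even if all semialgebraic functions are allowed.

## 6 Conclusion

For a finite set of matrices with a proper polyhedral invariant cone, every strict lower bound on the joint spectral subradius has a finite algebraic certificate. For such cones, the embedded pair of [15] is no longer needed once the linear program is allowed several forms of higher degree. For nonnegative matrices, the worst-case logarithmic error in degree $d$ has order $n\ln c/d$ when $c,d\ge n\geq 2$.

Our a priori bounds on the product length and on the number of forms are very large in terms of $n$, and we have not tested the procedure numerically. Several questions remain. Can the coefficientwise inequalities (2) be met with polynomially many forms in fixed dimension? Can $d$, $k$ and $\theta$ be chosen adaptively, so that large sparse matrices come within reach? Which nonpolyhedral cones admit a converse theorem?

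## A Proof of Theorem 2

The hyperplanes $\{u:(\gamma-\gamma',u)=0\}$, for distinct $\gamma,\gamma'\in\Gamma_d$, cut $\mathbb R^n$ into open *cells*. While $u$ stays in one cell, the values of the monomials of degree $d$ at the point $\exp u=(\exp u_1,\dots,\exp u_n)$ keep the same strict order.

**Lemma 7.** *Let $\mathcal M$ be a finite set of diagonal matrices with positive diagonals. Let $f$ be the minimum of finitely many nonzero forms of degree $d$ that are nonnegative on $\mathbb R^n_+$. If $f$ satisfies (1) with $\lambda>0$, then there is $\gamma\in\Gamma_d$ such that $\prod_iA(i,i)^{\gamma_i}\ge\lambda^d$ for all $A\in\mathcal M$.*

*Proof.* Fix a cell. For $u$ in this cell and $t\to\infty$, each form is asymptotic at $\exp(tu)$ to one of its terms. This term depends only on the cell, and its coefficient is positive. Hence there is $\gamma\in\Gamma_d$ with

$$\lim_{t\to\infty}t^{-1}\ln f(\exp(tu))=(\gamma,u)$$

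throughout the cell.

Write $A=\operatorname{diag}(\exp v)$. Fix $u$ in the cell, and take $s>0$ so small that $u+sv$ is also in the cell. Apply $f(A^jx)\ge\lambda^{jd}f(x)$ at $x=\exp(ju/s)$, take logarithms, divide by $j/s$, and let $j\to\infty$. We get $(\gamma,u+sv)\ge(\gamma,u)+sd\ln\lambda$, that is, $(\gamma,v)\ge d\ln\lambda$. $\square$

*Proof of Theorem 2.* Let $y$ be the probability vector with $y_i=1/(2d)$ for $i\ge2$. For $L\subset\{1,\dots,n\}$ write $y(L)=\sum_{i\in L}y_i$, and let $A_L$ be the diagonal matrix with

$$A_L(i,i)=c^{(\mathbf 1_L(i)-y(L))/2}.$$

These entries lie in $[c^{-1/2},c^{1/2}]$. Since $\prod_iA_L(i,i)^{y_i}=1$, every product of the matrices $A_L$ has a diagonal entry at least $1$. As $A_\emptyset=I$, the set of all $A_L$ has $\check\rho=1$.

Suppose that a function as in the theorem has degree $d'\le d$ and rate $\lambda>0$. Take $\gamma\in\Gamma_{d'}$ from Lemma 7, and put $z=\gamma/d'$. Each $z_i$ is either zero or at least $1/d$, so $\|z-y\|_1\ge(n-1)/(2d)$. For $L=\{i:z_i<y_i\}$ we have $z(L)-y(L)=-\frac12\|z-y\|_1$. Therefore

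$$\lambda\le\prod_iA_L(i,i)^{z_i}=c^{(z(L)-y(L))/2}\le c^{-(n-1)/(8d)}. \qquad\square$$

## B Proof of Theorem 3

*Proof.* The case $\check\rho=0$ is trivial, so we assume $\check\rho=1$. Put

$$q=3\kappa d,\qquad k=q^{2n^2},\qquad N=|\Gamma_d| .$$

Then $\delta_k=1/(3d)$ and $N\le\min\{n^d,q^n\}$. Let $\mathcal S=\mathcal S(k,d,\lambda)$ with $\lambda^d=b^{-(n-2/3)}$. By Lemma 6 and (5), all sets in $\mathcal S$ are nonempty, and $f_0=\min_{S\in\mathcal S}p_S$ satisfies

$$f_0(Bx)\ge b^{-k(n-2/3)}f_0(x),\qquad B\in\mathcal M_k .$$

We first reduce the number of sets. Put $g(x)=\min_{S\in\mathcal S}\max_{\gamma\in S}x^\gamma$, so that $g\le f_0$. On the image under $\exp$ of each cell defined in Appendix A, a single set $S$ attains this minimum. Keep one such set for each cell, and call the resulting collection $\mathcal S'$. There are fewer than $N^2$ hyperplanes, and hence at most $N^{2n}\le q^{2n^2}$ cells.

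The function $f_1=\min_{S\in\mathcal S'}p_S$ satisfies $f_0\le f_1\le Ng\le Nf_0$ on a dense subset of the orthant, and so everywhere on it. Since $N\le b^d\le b^{k/3}$, we obtain

$$f_1(Bx)\ge\mu^{kd}f_1(x)\quad\text{for } B\in\mathcal M_k,\qquad\text{where }\mu^d=b^{-(n-1/3)} .$$

By Lemma 1(b),

$$f_2(x)=\min_{0\le j<k}\ \min_{C\in\mathcal M_j}\ \mu^{-jd}f_1(Cx)$$

is a Lyapunov function of rate $\mu$ for $\mathcal M$.

We next reduce the number of products. For each $j<k$, Lemma 2 allows us to partition the range of the positive entries of matrices in $\mathcal M_j$ into at most $3dk$ intervals, each with endpoint ratio at most $b^{1/(3d)}$. Call two matrices of $\mathcal M_j$ equivalent if their corresponding entries are always both zero or both in the same interval. There are at most $(3dk+1)^{n^2}\le q^{2n^4+n^2}$ classes, and equivalent matrices $C,C'$ satisfy $C'\le b^{1/(3d)}C$.

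Define $f_3$ as $f_2$, but with one representative of each class. Since $f_1$ is monotone and homogeneous of degree $d$, we have $f_2\le f_3\le b^{1/3}f_2$. Thus, for $A\in\mathcal M$,

$$f_3(Ax)\ge f_2(Ax)\ge\mu^df_2(x)\ge b^{-n}f_3(x).$$

The number of forms in $f_3$ is at most $q^{2n^2}\cdot k\cdot q^{2n^4+n^2}=q^{2n^4+5n^2}\le q^{7n^4}$. $\square$
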